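# A theorema egregium for the sensitivity of noisy Riemannian approximation problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares approximation by an $m$-dimensional submanifold of $\mathbb R^n$ with principal curvatures at most one, when the data carry Gaussian noise of variance $\sigma^2=s/m$ per coordinate. The sensitivity of the solution is governed by the Weingarten map, which depends on the embedding. We show that, for large $m$ and in the following settings, the noise acts on the sensitivity only through the Riemann curvature tensor.

For a graph with bounded second and third derivatives and small $s$, each entry of the derivative of the nearest-point map is close, with high probability, to a universal function of this tensor and of the Hessian of the noiseless objective. For every fixed $s$ and every solver, we derive a matrix equation for these entries at inputs where the solver is stable and well conditioned. Its error is controlled by a norm of the curvature tensor. If the root mean square principal curvatures are small, the inverse condition number at such inputs is close to the value of a semidefinite program in the same data. Under this last hypothesis, with high probability all local minimizers in a region of bounded size satisfy $1/\kappa\le 1-2\sigma\sqrt{\mathrm{scal}_-/m}+\epsilon$, where $\mathrm{scal}_-$ is the negative part of the scalar curvature. The constant $2$ is optimal. We apply the results to low-rank tensor approximation.

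## 1. Introduction

Fitting a smooth model to data $a\in\mathbb R^n$ means solving

$$\min_{x\in\mathcal I}\ d_a(x),\qquad d_a(x)=\tfrac12\|x-a\|^2, \tag{LS}$$

where $\mathcal I\subset\mathbb R^n$ is the $m$-dimensional manifold of data that the model can produce. Often $m$ is large, $n$ is much larger, and every coordinate of $a$ is noisy. This paper asks how well conditioned the resulting fit is.

### 1.1. The condition number

Let $x$ be a critical point of (LS) with residual $\eta=a-x$, and let $S_\eta$ be the Weingarten map of $\mathcal I$. Breiding and Vannieuwenhoven [9] showed that the derivative of $x$ with respect to tangential perturbations of $a$ is $H_\eta^{-1}$, and that the condition number is

$$\kappa(a,x)=\|H_\eta^{-1}\|,\qquad H_\eta=\mathbf 1-S_\eta .$$

The derivative of the model parameters is obtained by composing $H_\eta^{-1}$ with the derivative of the idealized, noise-free inverse problem. They stress that the latter factor is intrinsic, whereas $H_\eta$ depends on the embedding.

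Their formula concerns one given residual. If all principal curvatures are at most one, it yields $\kappa\le(1-\|\eta\|)^{-1}$ for $\|\eta\|<1$. It leaves open what happens at the much larger residuals produced by noise.

### 1.2. The noise model

**Assumption 1.** $\mathcal I\subset\mathbb R^n$ is a smooth submanifold of dimension $2\le m<n$. The input is $a\sim N(\bar a,\sigma^2\mathbf 1)$ with $\bar a\in\mathbb R^n$ and $\sigma^2=s/m$, where $s>0$ is fixed.

We do not assume that $\mathcal I$ is closed, and nothing changes if it is only immersed. Lengths will be normalized so that the principal curvatures are at most one at the points of interest. The noise then has norm about $\sqrt{sn/m}$, which can be arbitrarily large. None of our constants depends on $n$.

We write $\bar H=\bar H(x)$ for the Riemannian Hessian of the noiseless objective $d_{\bar a}$ at $x$.

### 1.3. Related work

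Probabilistic analyses of condition numbers usually estimate the volume of a tube around the ill-posed inputs [2,11]. This gives tail bounds, while we want the typical value. For low-rank matrices, $H_\eta$ was computed explicitly in [10].

Weyl [20] discovered that averaging $\det H_\eta$ over normal directions gives an intrinsic quantity. His identity underlies the geometry of Gaussian fields [1] and Pázman's approximate densities of least-squares estimators [18]. It is also the algebraic source of our results, which concern individual inputs rather than averages.

High-dimensional Hessian spectra are known for particular models, including spherical spin glasses [3], elastic manifolds [7] and rank-one tensor approximation [13,19]. Our equation (D) is a matrix Dyson equation of the type used in [7]. The cancellation behind it resembles the Onsager correction in mean-field glasses, and the relation between its failure and marginal stability is familiar in physics [17]. Huang and Sellke [14,15] proved related results on well-conditioned optima and stable algorithms for spin glasses. Our formula for $\kappa$ relies on the matrix concentration theory of [5,6] and on Lehner's formula [16].

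### 1.4. Main contributions

We assume no symmetry of $\mathcal I$. The main results are the following.

- **Theorem 4.2** shows that the entries of $H_\eta^{-1}$ concentrate at stably computed, well-conditioned local minimizers. Up to an error controlled by a norm of the curvature tensor, their typical values solve an equation that involves only this tensor and $\bar H$.
- **Theorem 5.1** is the theorema egregium. For small $s$ and a graph with bounded second and third derivatives, it identifies these entries with a universal function of the curvature tensor and $\bar H$. Here stability is proved rather than assumed.
- **Theorem 6.1** determines the condition number itself, in the setting of Theorem 4.2, when the root mean square principal curvatures are small.
- **Theorem 7.1** shows, under the same curvature hypothesis and bounds on volume and distance, that negative scalar curvature forces ill-conditioning at all local minimizers simultaneously.

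The main obstacle is that $x$ depends on the noise, so the residual at $x$ is not Gaussian. We use isoperimetry to compare its law, for every stable solver, with a single log-concave measure. Integration by parts against this measure produces two extrinsic terms. By the Gauss equation, their difference is intrinsic.

There are two limitations. The formulas are evaluated at the computed point $x$ and do not predict its location. For the model parameters, they give the entries of the derivative and an upper bound on its spectral norm, but not the exact norm.

### 1.5. Noisy versus idealized problems

In [9], curvature is neglected when $\|\eta\|$ is small. Under the hypotheses of Theorem 6.1, and up to its error terms,

$$1/\kappa\ \ge\ \lambda_{\min}(\bar H)-2\sigma\|\mathrm{Ric}\|^{1/2}.$$

Thus the additional loss of conditioning caused by a random residual is controlled by the noise per coordinate and the Ricci curvature, however large $\|\eta\|$ is.

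### 1.6. Outline

Sections 2 and 3 collect the tools. Sections 4 to 7 state the four main results, and Section 8 treats tensors. The longer proofs are in Appendix A.

## 2. Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\preceq$ for the semidefinite order. Scalars are identified with multiples of $\mathbf 1$.

### 2.1. Submanifolds

Let $T_x$ and $N_x$ be the tangent and normal spaces at $x$, and let $\mathrm{II}$ be the second fundamental form, so that $\langle S_\eta u,w\rangle=\langle \mathrm{II}(u,w),\eta\rangle$. We write $S_1,\dots,S_{n-m}$ for the Weingarten maps of an orthonormal basis of $N_x$. For a symmetric operator $M$ on $T_x$, define $\mathrm{II}(M)\in N_x$ by $\langle \mathrm{II}(M),\zeta\rangle=\operatorname{tr}(MS_\zeta)$.

If $\bar\eta$ is the normal component of $\bar a-x$, then $\bar H=H_{\bar\eta}$. At a local minimizer, $H_\eta\succeq0$ and $1/\kappa=\lambda_{\min}(H_\eta)$.

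The map $(x,\eta)\mapsto x+\eta$ on the normal bundle has Jacobian $|\det H_\eta|$; see [20]. Let $p$ be the density of $a$. For a Borel subset $\mathcal B$ of the normal bundle with fibers $\mathcal B_x$, the area formula gives

$$\mathbb E\,\#\{x:(x,a-x)\in\mathcal B\}=\int_{\mathcal I}\int_{\mathcal B_x}|\det H_\eta|\,p(x+\eta)\,d\eta\,dx. \tag{2.1}$$

As a function of $\eta\in N_x$, $p(x+\eta)$ is the density of $N(\bar\eta,\sigma^2\mathbf 1)$ multiplied by a constant that is at most $(2\pi\sigma^2)^{-m/2}$.

### 2.2. Log-concave measures

Let $\nu_0=N(\bar\eta,\sigma^2\mathbf 1)$, and let $\nu$ be a probability measure proportional to $e^{\ell}\nu_0$ with $\ell$ concave. By Caffarelli's theorem [12], $\nu$ is a $1$-Lipschitz image of $\nu_0$. It therefore inherits the first two of the following Gaussian inequalities. The third combines Talagrand's transport inequality with the logarithmic Sobolev inequality; see [4].

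- **(G1)** If $F$ is $L$-Lipschitz, then $\operatorname{Var}_\nu F\le\sigma^2L^2$ and $\nu(F-\mathbb E_\nu F\ge t)\le e^{-t^2/(2\sigma^2L^2)}$.
- **(G2)** Let $Q$ be the standard normal tail function. If $\nu(A)=Q(\tau)$, then the $r\sigma$-neighborhood of $A$ has measure at least $Q(\tau-r)$.
- **(G3)** If $\ell$ is $L$-Lipschitz and $F$ is $1$-Lipschitz, then $|\mathbb E_\nu F-\mathbb E_{\nu_0}F|\le\sigma^2L$.

### 2.3. Gaussian matrices

The next result combines the two-sided spectral bound of Bandeira, Cipolloni, Schröder and van Handel [6] with Lehner's formula [16]. We use it only for Theorem 6.1.

**Theorem 2.1.** *Let $A_0,A_1,\dots,A_q$ be real symmetric $m\times m$ matrices, $m\ge2$, and let $g_i$ be independent standard normal variables. With all sums over $i\ge1$, put $\varsigma^2=\|\sum A_i^2\|$ and $v=\max_{\|t\|=1}\|\sum t_iA_i\|_F$. Then, for an absolute constant $C$,*

$$\Big|\mathbb E\,\lambda_{\min}\Big(A_0-\sum g_iA_i\Big)-\sup_{M\succ0}\lambda_{\min}\Big(A_0-M^{-1}-\sum A_iMA_i\Big)\Big|\le C\sqrt{v\varsigma}\,(\log m)^{3/4}.$$

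The cited supremum is over Hermitian $M$. The objective is concave and invariant under complex conjugation, so real $M$ suffice.

## 3. Measuring curvature with weighted Ricci operators

By the Gauss equation, the Riemann tensor of $\mathcal I$ is

$$R(u,v,w,z)=\langle \mathrm{II}(u,z),\mathrm{II}(v,w)\rangle-\langle \mathrm{II}(u,w),\mathrm{II}(v,z)\rangle .$$

For a symmetric operator $M$ and an orthonormal basis $(e_j)$ of $T_x$, define

$$\langle\mathrm{Ric}[M]u,z\rangle=\sum_{j,k}M_{jk}\,R(u,e_j,e_k,z).$$

Then $\mathrm{Ric}=\mathrm{Ric}[\mathbf 1]$ is the Ricci operator, and its trace is the scalar curvature $\mathrm{scal}$. The Gauss equation becomes

$$\mathrm{Ric}[M]=S_{\mathrm{II}(M)}-\sum_iS_iMS_i . \tag{G}$$

The map $M\mapsto\mathrm{Ric}[M]$ is self-adjoint for the trace inner product. If the sectional curvatures at $x$ are nonpositive, then $M\mapsto-\mathrm{Ric}[M]$ preserves the semidefinite order.

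We use three measures of curvature. With $\zeta$ and $u$ ranging over unit normal and unit tangent vectors, they are

$$\Lambda(x)=\max_\zeta\|S_\zeta\|,\qquad \theta(x)=\max_\zeta\frac{\|S_\zeta\|_F}{\sqrt m},\qquad \rho(x)=\max_u\frac{\|R(u,\cdot,\cdot,\cdot)\|_F}{m}.$$

The first is the largest principal curvature, and $\theta\le\Lambda$ is the largest root mean square principal curvature. The third is intrinsic. It is $O(m^{-1/2})$ whenever the curvature operator is bounded.

**Lemma 3.1.** *If $\Lambda(x)\le1$, then $\rho\le2\theta$, and every symmetric $M$ satisfies*

$$\Big\|\sum_iS_iMS_i\Big\|\le m\|M\|,\qquad\|\mathrm{II}(M)\|\le\theta m\|M\|,\qquad\|\mathrm{Ric}[M]\|\le2m\|M\|.$$

*Proof.* For unit $u$ we have $\sum_i\|S_iu\|^2=\sum_j\|\mathrm{II}(u,e_j)\|^2\le m$, which gives the first bound. The second follows from $\operatorname{tr}(MS_\zeta)\le\|M\|_F\|S_\zeta\|_F$, and the third from (G). Each of the two terms of $R(u,\cdot,\cdot,\cdot)$ has squared Frobenius norm $\sum_j\|S_{\mathrm{II}(u,e_j)}\|_F^2\le\theta^2m^2$. ∎

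For $\xi\sim N(0,\sigma^2\mathbf 1)$ on $N_x$, define

$$W(x)=\frac{\mathbb E\operatorname{adj}(\bar H-S_\xi)}{\mathbb E\det(\bar H-S_\xi)}$$

whenever the denominator is nonzero.

**Lemma 3.2 (Weyl).** *$W$ is a universal rational function of $\sigma^2$, $\bar H$ and $R$.*

*Proof.* If $P$ is a minor of a general matrix $Z$, then $\mathbb EP(Z-S_\xi)=e^{\sigma^2\mathcal D/2}P(Z)$, where

$$\mathcal D=\sum_{i,j,k,l}\langle \mathrm{II}(e_i,e_j),\mathrm{II}(e_k,e_l)\rangle\,\partial_{ij}\partial_{kl}.$$

The span of all minors is closed under differentiation, and $\partial_{ij}\partial_{kl}=-\partial_{il}\partial_{kj}$ on it. Hence the coefficient in $\mathcal D$ may be replaced by $\frac12R(e_i,e_k,e_l,e_j)$. ∎

## 4. The sensitivity of stably computed minimizers

Problem (LS) may have many local minimizers. We allow any rule for selecting one.

**Definition 4.1.** A *solver* is a Borel map $\Phi$ from a Borel subset of $\mathbb R^n$ to $\mathcal I$ such that $\Phi(a)$ is a local minimizer of $d_a$. Fix $0<\gamma\le1$. An input $a$ is *$\gamma$-regular* if $\Phi$ is defined and continuous on the open ball of radius $\gamma$ around $a$, and $x=\Phi(a)$ satisfies $\kappa(a,x)\le1/\gamma$ and $\Lambda(x)\le1$.

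For the nearest-point map of a closed submanifold, the continuity condition says that $a$ has distance at least $\gamma$ from all inputs with several nearest points. In Sections 4 to 6, the constants $C,c>0$ depend only on $s$ and $\gamma$.

The equation that governs the sensitivity is

$$\big(\bar H+\sigma^2\,\mathrm{Ric}[M]\big)\,M=\mathbf 1. \tag{D}$$

**Theorem 4.2 (Stable solvers).** *Under Assumption 1 there is a Borel field $x\mapsto M(x)$ of operators on $T_x$, with $0\preceq M\preceq4/\gamma$, that has the following property. Let $\Phi$ be any solver, let $B$ be a Borel field of operators with $\|B\|_*\le1$, and let $0<t\le1$. With probability at least $1-Ce^{-cmt^2}$, if $a$ is $\gamma$-regular, then at $x=\Phi(a)$ and $\eta=a-x$,*

$$\big|\operatorname{tr}B(H_\eta^{-1}-M)\big|\le t$$

*and*

$$\big\|(\bar H+\sigma^2\mathrm{Ric}[M])M-\mathbf 1\big\|\le\delta:=C\big(\rho(x)+e^{-cm}\big).$$

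Taking $B$ of rank one gives an entry of the derivative. Taking $B=\mathbf 1/m$ gives its normalized trace.

**Example.** Let $\mathcal I$ be the unit sphere in $\mathbb R^{m+1}$ and let $\bar a\in\mathcal I$. Then $\theta=1$ and $\rho\le\sqrt{2/m}$. We have $H_\eta=\|a\|\approx\sqrt{1+s}$ and $\bar H=\langle\bar a,x\rangle\approx1/\sqrt{1+s}$. Indeed, $M=1/\sqrt{1+s}$ solves the limiting equation $(\bar H+sM)M=1$. Treating the residual as a Gaussian centered at $\bar\eta$ would give the wrong value $\sqrt{1+s}$.

For large $s$, equation (D) may have several positive solutions, and we do not identify the relevant one. It may also have none. This gives an obstruction that holds for all solvers.

**Corollary 4.3.** *On the event of Theorem 4.2, suppose that $a$ is $\gamma$-regular, that $\delta<1$, and that the sectional curvatures at $x$ are nonpositive. Then $\lambda_{\max}(\bar H)>0$ and*

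$$2\sigma\sqrt{(1-\delta)\,|\mathrm{scal}(x)|/m}\ \le\ \lambda_{\max}(\bar H).$$

## 5. The sensitivity of global minimizers

Following [9], we localize the problem so that the minimizer of interest becomes global. For small $s$ we can then prove regularity, and no hypothesis on $\rho$ is needed.

**Theorem 5.1 (Theorema egregium).** *Let $\bar a=0$ and $s\le10^{-4}$. Let*

$$\mathcal I=\{(u,\phi(u)):u\in\mathbb R^m,\ \|u\|<\tfrac12\},$$

*where $\phi(0)=0$, $D\phi(0)=0$, and $D^2\phi$ and $D^3\phi$ have norm at most one as multilinear maps. Let $B$ and $t$ be as in Theorem 4.2. With probability at least $1-Ce^{-cmt^2}$, the following hold.*

1. *The input $a$ has a unique nearest point $x\in\mathcal I$, with $\kappa(a,x)\le2$, and $a$ is $\frac1{16}$-regular for the nearest-point map.*
2. $|\operatorname{tr}B(H_\eta^{-1}-W(x))|\le t+Ce^{-m}$.
3. *Equation (D) at $x$ has a unique symmetric solution $M_*$ of norm at most $3$, and $\|W(x)-M_*\|\le C(\rho(x)+e^{-cm})$.*

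Suppose that an isometry between two such manifolds preserves the noiseless objective. By Lemma 3.2 it preserves $W$. The two problems therefore have the same typical derivative at corresponding solutions, even if their second fundamental forms and ambient dimensions differ.

## 6. The condition number of stably computed minimizers

Concentration of individual entries does not determine a spectral norm. To find $\kappa$ we assume that $\theta$ is small. For $0<\vartheta\le1$, let

$$\mu(x)=\sup\Big\{\lambda_{\min}\big(\bar H+\sigma^2\mathrm{Ric}[M]-M^{-1}\big)\ :\ 0\prec M\preceq\vartheta^{-1/2}\Big\}. \tag{6.1}$$

**Theorem 6.1 (Condition number).** *Let $\Phi$ be any solver and let $0<t\le1$. With probability at least $1-Ce^{-cmt^2}$, if $a$ is $\gamma$-regular and $x=\Phi(a)$ satisfies $\theta(x)\le\vartheta$, then*

$$\Big|\frac1{\kappa(a,x)}-\mu(x)\Big|\le t+C\vartheta^{1/2}(\log m)^{3/4}.$$

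*If the sectional curvatures at $x$ are nonpositive, the constraint $M\preceq\vartheta^{-1/2}$ may be omitted from (6.1).*

By taking a Schur complement, (6.1) is the semidefinite program that maximizes $\mu$ subject to

$$\begin{pmatrix}\bar H+\sigma^2\mathrm{Ric}[M]-\mu&\mathbf 1\\ \mathbf 1&M\end{pmatrix}\succeq0,\qquad M\preceq\vartheta^{-1/2}.$$

Choosing the scalar $M=\min\{\vartheta^{-1/2},(\sigma^2\|\mathrm{Ric}\|)^{-1/2}\}$ gives

$$\mu\ge\lambda_{\min}(\bar H)-2\sigma\|\mathrm{Ric}\|^{1/2}-\vartheta^{1/2},$$

which is the bound of Section 1.5.

## 7. The condition number of all local minimizers

The last result involves neither a solver nor $\bar H$. Put $\mathrm{scal}_-=\max\{-\mathrm{scal},0\}$.

**Theorem 7.1 (Scalar curvature).** *For all $s,D,\epsilon>0$ there is $\theta_0>0$ with the following property. Under Assumption 1, let $U\subset\mathcal I$ be a Borel set that lies within distance $D$ of $\bar a$ and whose volume is at most that of an $m$-ball of radius $D$. Suppose that $\Lambda\le1$ and $\theta\le\theta_0$ on $U$. Then, with probability at least $1-e^{-m}$, every local minimizer $x\in U$ of $d_a$ satisfies*

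$$\frac1{\kappa(a,x)}\ \le\ 1-2\sigma\sqrt{\frac{\mathrm{scal}_-(x)}m}+\epsilon .$$

So local minimizers become ill conditioned as the scalar curvature approaches $-m/(4\sigma^2)$. There are none in $U$ where it is below $-(1+\epsilon)^2m/(4\sigma^2)$. The next section shows that the constant $2$ cannot be increased.

## 8. Low-rank tensor approximation

Fix an order $d\ge2$ and a rank $r$, and let $N$ be large. Consider the map that adds $r$ nonzero rank-one tensors $x_i=v_i^1\otimes\dots\otimes v_i^d$ in $(\mathbb R^N)^{\otimes d}$. The inverse of the least singular value of its derivative is the idealized condition number $\kappa_0$ of the decomposition [8].

Let $U_D$ be the set of decompositions with $\kappa_0\le D$ and $1/D\le\|x_i\|\le D$ for all $i$. Near $U_D$, addition is an immersion of a manifold of dimension $m=r(d(N-1)+1)$.

### 8.1. The second fundamental form

A unit normal $\zeta$ of this immersion is normal to the rank-one manifold at every $x_i$. In the standard frames, the nonzero entries of the Weingarten map at $x_i$ are $\|x_i\|^{-1}$ times the coordinates of $\zeta$ along the orthonormal tensors obtained by replacing two factors of $x_i/\|x_i\|$ with perpendicular unit vectors. Each coordinate occurs twice. This Weingarten map therefore has Frobenius norm at most $\sqrt2D$.

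The map $S_\zeta$ is the direct sum of these $r$ maps, transformed on both sides by the inverse derivative of addition. Hence

$$\|S_\zeta\|_F\le\sqrt{2r}\,D^3 .$$

After rescaling by this constant, $\Lambda\le1$ and $\theta\le m^{-1/2}$. So at regular inputs with output in $U_D$, Theorem 6.1 determines $1/\kappa$ up to $t+O(N^{-1/4}\log^{3/4}N)$.

### 8.2. The scalar curvature

Let $\Gamma_k$ be the Gram matrix of the $r$ tensors obtained from the $x_i$ by deleting the $k$th factor. Define $\Gamma_{kl}$ likewise by deleting two factors, and put

$$\Theta_{kl}=\sum_{i,j=1}^r(\Gamma_k^{-1})_{ij}(\Gamma_l^{-1})_{ij}(\Gamma_{kl})_{ij},\qquad\Theta=\sum_{k\ne l}\Theta_{kl}.$$

**Corollary 8.1.** *Fix $d,r,s,D,\epsilon$, and let $\|\bar a\|\le D$ and $\sigma^2=s/m$. For all sufficiently large $N$, with probability at least $1-e^{-m}$, every local minimizer in $U_D$ of the rank-$r$ approximation problem satisfies*

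$$\frac1\kappa\le1-2\sigma\sqrt{\frac{N\Theta}{rd}}+\epsilon .$$

*Proof.* Let $V_k$ be the span of $v_1^k,\dots,v_r^k$. Let $T_k$ be the space of tangent vectors obtained by varying only the $k$th factors, in directions from $V_k^\perp$. Injectivity of the derivative shows that $\Gamma_k$ is invertible. The variations $\dot v_i^k=(\Gamma_k^{-1/2})_{ij}e$, with $1\le j\le r$ and $e$ in an orthonormal basis of $V_k^\perp$, give an orthonormal basis of $T_k$. The spaces $T_k$ are mutually orthogonal, and their sum has codimension $O(1)$.

The form $\mathrm{II}$ vanishes on $T_k\times T_k$. For $k\ne l$, the mixed second derivatives along $T_k$ and $T_l$ are already normal. Their squared norms sum to $\dim V_k^\perp\,\dim V_l^\perp\,\Theta_{kl}$. The remaining directions contribute $O(N)$ to $\sum_i\|S_i\|_F^2$, and $\|\mathrm{II}(\mathbf 1)\|^2=O(N)$ by Lemma 3.1. Taking the trace of (G) gives

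$$\mathrm{scal}=-N^2\Theta+O(N).$$

Addition is $\sqrt r$-Lipschitz, so $U_D$ has volume at most $(\sqrt rD)^m\operatorname{vol}(\mathbb S^{N-1})^{rd}\le(C/m)^{m/2}$, with $C=C(d,r,D)$. Now apply Theorem 7.1 after rescaling. Its conclusion is invariant under scaling. ∎

No orthogonality of the terms is required. For $r=1$ the bound reads

$$1/\kappa\le1-2\sigma\sqrt{(d-1)N}/\|x\|+\epsilon .$$

For $d=2$, the best rank-one approximation has $1/\kappa=1-\sigma_2(a)/\|x\|$, where $\sigma_2(a)$ is the second singular value [10]. If $\bar a$ has rank one, interlacing with the singular values of the noise gives $\sigma_2(a)=(2+o(1))\sigma\sqrt N$ in probability. The bound is then asymptotically attained, so the constant $2$ in Theorem 7.1 is optimal.

## Appendix A. Proofs of the technical results

We begin with two auxiliary results. Let $f$ be the concave $C^1$ function that equals $\log$ on $[\gamma/4,\infty)$ and is affine below $\gamma/4$. Define a probability measure on $N_x$ by

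$$d\nu_x(\eta)\ \propto\ \exp\Big(\operatorname{tr}f(H_\eta)-\frac{\|\eta-\bar\eta\|^2}{2\sigma^2}\Big)\,d\eta .$$

The function $\operatorname{tr}f(H_\eta)$ is concave, with gradient $-\mathrm{II}(f'(H_\eta))$. Hence Section 2.2 applies to $\nu_x$. We write $\lambda(\eta)=\lambda_{\min}(H_\eta)$, which is $1$-Lipschitz when $\Lambda(x)\le1$.

**Lemma A.1 (Transfer).** *Let $\mathcal E$ be a Borel subset of the normal bundle with $\nu_x(\mathcal E_x)\le q$ whenever $\Lambda(x)\le1$. For every solver,*

$$\Pr\big(a\text{ is }\gamma\text{-regular and }(\Phi(a),a-\Phi(a))\in\mathcal E\big)\le2q+e^{-\gamma^2/(8\sigma^2)} .$$

*Proof.* Put $C_x=\{\eta\in N_x:\Phi(x+\eta)=x\}$. Let $A_x$ be the set of $\eta\in C_x\cap\mathcal E_x$ for which $x+\eta$ is $\gamma$-regular, and let $A_x^+$ be its $\gamma/2$-neighborhood in $N_x$. We claim that

$$A_x^+\subset C_x\cap\{\lambda\ge\gamma/2\}.$$

Take $\eta\in A_x$ and $\zeta\in N_x$ with $\|\zeta\|\le\gamma/2$. Then $\lambda(\eta+t\zeta)\ge\gamma/2$ for $0\le t\le1$. The segment $a_t=x+\eta+t\zeta$ has two continuous lifts to the normal bundle, namely $(x,\eta+t\zeta)$ and $(\Phi(a_t),a_t-\Phi(a_t))$. They agree at $t=0$. The map $(x,\eta)\mapsto x+\eta$ is a local diffeomorphism along the first lift, so the set where they agree is open and closed. This proves the claim.

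Suppose that $\nu_x(A_x)=Q(\tau)>0$, and put $r=\gamma/(2\sigma)$. By (G2), $\nu_x(A_x^+)\ge Q(\tau-r)$. If $\tau\le r$, this is at least $\frac12$. If $\tau>r$, shifting the Gaussian integral gives $Q(\tau)\le e^{-r^2/2}Q(\tau-r)$. In both cases

$$\nu_x(A_x)\le(2q+e^{-r^2/2})\,\nu_x(A_x^+).$$

On $A_x^+$, the density of $\nu_x$ is proportional to $\det H_\eta\,p(x+\eta)$. Therefore

$$\int_{A_x}\det H_\eta\,p(x+\eta)\,d\eta\le(2q+e^{-r^2/2})\int_{C_x}\det H_\eta\,p(x+\eta)\,d\eta .$$

Integrate over $x$ and use (2.1). The last integral then becomes the probability that $\Phi(a)$ is defined, which is at most one. ∎

**Lemma A.2.** *Let $\mathcal T$ be a self-adjoint, order-preserving linear map on symmetric $m\times m$ matrices. Put $b_0=\|\mathcal T(\mathbf 1)\|$ and $k=\operatorname{tr}\mathcal T(\mathbf 1)/m$. Suppose that $0<c_1\preceq M\preceq c_2$ and $\mathcal T(M)\preceq bM+E$, with $b\ge0$ and $E\succeq0$. Then for every even $j\ge2$,*

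$$c_1k^j\le c_2b^j+j\max\{b,b_0\}^{j-1}\operatorname{tr}(E)/m .$$

*Proof.* Iteration gives $\mathcal T^j(M)\preceq b^jM+\sum_{i<j}b^{j-1-i}\mathcal T^i(E)$. Here $\operatorname{tr}\mathcal T^i(E)=\langle E,\mathcal T^i(\mathbf 1)\rangle\le b_0^i\operatorname{tr}E$. On the other hand,

$$\operatorname{tr}\mathcal T^j(M)\ge c_1\langle\mathbf 1,\mathcal T^j(\mathbf 1)\rangle\ge c_1mk^j,$$

by Jensen's inequality for the spectral measure of $\mathcal T$ at the unit vector $\mathbf 1/\sqrt m$. ∎

### A.1. Proofs for Section 4

*Proof of Theorem 4.2.* Let $\chi(\eta)$ equal $0$ if $\lambda(\eta)\le\gamma/4$, equal $1$ if $\lambda(\eta)\ge\gamma/2$, and be affine in $\lambda(\eta)$ in between. Put

$$G=\chi H_\eta^{-1},\qquad M(x)=\mathbb E_{\nu_x}G,$$

with $G=0$ where $\chi=0$. Then $0\preceq G\preceq4/\gamma$, and $G=H_\eta^{-1}$ at regular inputs.

Fix $x$ with $\Lambda(x)\le1$ and write $\mathbb E$ for $\mathbb E_{\nu_x}$. Where $\chi>0$ we have, almost everywhere,

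$$\partial_\zeta G=(\partial_\zeta\chi)H_\eta^{-1}+\chi H_\eta^{-1}S_\zeta H_\eta^{-1}. \tag{A.1}$$

So $G$ is $32\gamma^{-2}$-Lipschitz in the spectral norm.

*Step 1: concentration.* Call $x$ *gapped* if $\mathbb E\lambda\ge3\gamma/4$. If $x$ is not gapped, let $\mathcal E_x=\{\lambda\ge\gamma\}$. If $x$ is gapped, let $\mathcal E_x=\{|\operatorname{tr}B(G-M)|>t\}$. In both cases (G1) gives $\nu_x(\mathcal E_x)\le2e^{-cmt^2}$.

By Lemma A.1, outside an event of probability $Ce^{-cmt^2}$, a regular input has a gapped output and satisfies the first assertion. It remains to prove the second assertion at gapped points. At such points (G1) gives

$$\nu_x(\lambda\le\gamma/2)\le e^{-cm}. \tag{A.2}$$

*Step 2: integration by parts.* For each normal coordinate,

$$\mathbb E[(\eta_i-\bar\eta_i)G]=\sigma^2\,\mathbb E\big[\partial_iG-\operatorname{tr}(S_if'(H_\eta))\,G\big].$$

Multiply on the left by $S_i$ and sum. Since $S_{\eta-\bar\eta}=\bar H-H_\eta$, we get

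$$\bar HM-\mathbb E\chi=\mathbb EY,\qquad Y=\sigma^2\Big(\sum_iS_i\,\partial_iG-S_{\mathrm{II}(f'(H_\eta))}\,G\Big).$$

Where $\lambda>\gamma/2$ we have $\partial_iG=GS_iG$ and $f'(H_\eta)=G$. There, (G) gives

$$Y=-\sigma^2\,\mathrm{Ric}[G]\,G .$$

Elsewhere, both sides have norm at most $C$, by (A.1), Lemma 3.1 and the identity $\sum_i(\partial_i\chi)S_i=S_{\nabla\chi}$. Hence (A.2) yields

$$\big\|\bar HM+\sigma^2\,\mathbb E\big[\mathrm{Ric}[G]\,G\big]-\mathbf 1\big\|\le Ce^{-cm}. \tag{A.3}$$

*Step 3: replacing $G$ by its mean.* Fix a unit vector $u\in T_x$, and let $J_l$ be the matrix with entries $R(u,e_j,e_k,e_l)$. Then $\langle\mathrm{Ric}[G]u,e_l\rangle=\langle G,J_l\rangle$. As a function of $\eta$, this has Lipschitz constant at most $C\|J_l\|_*\le C\sqrt m\,\|J_l\|_F$. By (G1),

$$\mathbb E\|\mathrm{Ric}[G-M]u\|^2\le C\sigma^2m\sum_l\|J_l\|_F^2\le Cm^2\rho^2 .$$

For unit vectors $u,w$ it follows that

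$$\sigma^2\big|\mathbb E\langle u,\mathrm{Ric}[G-M]\,Gw\rangle\big|\le C\sigma^2m\rho\le C\rho .$$

Since $\mathbb E[\mathrm{Ric}[G]G]=\mathrm{Ric}[M]M+\mathbb E[\mathrm{Ric}[G-M]G]$, the second assertion follows from (A.3). ∎

*Proof of Corollary 4.3.* Put $Z=\bar H+\sigma^2\mathrm{Ric}[M]$ and $h=\lambda_{\max}(\bar H)$. Since $\|ZM-\mathbf 1\|\le\delta<1$, the operator $M$ is positive definite. The symmetric operator $M^{1/2}ZM^{1/2}$ is similar to $ZM$, so $Z\succeq(1-\delta)M^{-1}$. The order-preserving map $\mathcal T=-\sigma^2\mathrm{Ric}[\,\cdot\,]$ thus satisfies

$$0\preceq\mathcal T(M)\preceq h-(1-\delta)M^{-1}\preceq\frac{h^2}{4(1-\delta)}\,M .$$

In particular $h>0$. Apply Lemma A.2 with $E=0$ and let $j\to\infty$. ∎

### A.2. Proofs for Section 5

*Proof of Theorem 5.1.* The assumptions give $\Lambda\le1$, $\|\phi\|\le\frac18$, and $\|x\|\le0.52$ on $\mathcal I$. Hence $0.48\preceq\bar H\preceq1.52$. We take $\gamma=\frac1{16}$.

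*Part 1.* Write $a=(a_T,a_N)$. On pairs with $\|u\|<\frac12$ and $\|w\|=1$, the map $(u,w)\mapsto D^2\phi(u)[w,w]$ is $\sqrt5$-Lipschitz. The Sudakov–Fernique inequality [1] gives

$$\mathbb E\sup_{u,w}\langle a_N,D^2\phi(u)[w,w]\rangle\le\tfrac32\sqrt{5s}.$$

By (G1), with probability at least $1-2e^{-m}$ this supremum is at most $\frac18$ and $\|a_T\|\le\frac1{32}$.

On this event, let $\|b-a\|<\frac1{16}$. The Hessian of $L(u)=d_b(u,\phi(u))$ is

$$\mathbf 1+D\phi^TD\phi+\langle\phi-b_N,D^2\phi\rangle\ \succeq\ \tfrac12\big(\mathbf 1+D\phi^TD\phi\big).$$

Moreover $\|\nabla L(0)\|=\|b_T\|<\frac3{32}$, so $L(u)>L(0)$ for $\|u\|\ge\frac38$. Thus $L$ has a unique minimizer. It depends continuously on $b$ by the implicit function theorem. Since $\mathbf 1+D\phi^TD\phi$ is the metric in these coordinates, $\kappa\le2$.

*Part 2.* By Theorem 4.2 and Part 1, it suffices to show that $\|M-W\|\le Ce^{-m}$ at every point. Let $\xi\sim N(0,\sigma^2\mathbf 1)$ on $N_x$ and $H=\bar H-S_\xi$. With $G$ evaluated at $\bar\eta+\xi$,

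$$M=\frac{\mathbb E[G\,e^{\operatorname{tr}f(H)}]}{\mathbb E\,e^{\operatorname{tr}f(H)}},\qquad W=\frac{\mathbb E\operatorname{adj}H}{\mathbb E\det H}.$$

The Sudakov–Fernique inequality gives $\mathbb E\|S_\xi\|\le2\sqrt{2s}\le0.03$. By (G1), the event $\Omega=\{\|S_\xi\|\le0.1\}$ has probability at least $1-e^{-24m}$. On $\Omega$, the integrands of the two numerators agree, as do those of the two denominators, and $\det H\ge0.38^m\ge e^{-m}$.

All four integrands have norm at most $64(2+\|S_\xi\|)^m$. The Gaussian exponential moment bound for Lipschitz functions gives

$$\mathbb E(2+\|S_\xi\|)^{2m}\le4^m\,\mathbb Ee^{m\|S_\xi\|}\le4^me^{0.03m+sm/2}\le e^{2m}.$$

By Cauchy–Schwarz, the complement of $\Omega$ contributes at most $64e^{-11m}$ to each expectation. Both denominators are therefore at least $e^{-m}/4$. As $\|M\|\le64$, we obtain $\|M-W\|\le Ce^{-10m}$.

*Part 3.* By Lemma 3.1, the map $X\mapsto(\bar H+\sigma^2\mathrm{Ric}[X])^{-1}$ sends the set of symmetric operators of norm at most $3$ into itself, with Lipschitz constant at most $18s<1$. This gives existence and uniqueness of $M_*$. Put $E=(\bar H+\sigma^2\mathrm{Ric}[M])M-\mathbf 1$. Then

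$$M-M_*=M_*\big(E-\sigma^2\mathrm{Ric}[M-M_*]\,M\big),$$

so $\|M-M_*\|\le3\|E\|+384s\|M-M_*\|$. The assertion follows from Theorem 4.2 and the bound on $\|M-W\|$. ∎

### A.3. Proofs for Section 6

*Proof of Theorem 6.1.* Apply Lemma A.1 and (G1) to the sets $\mathcal E_x=\{|\lambda-\mathbb E_{\nu_x}\lambda|>t\}$. With the stated probability, a regular input satisfies $|1/\kappa-\mathbb E_{\nu_x}\lambda|\le t$. It remains to compare $\mathbb E_{\nu_x}\lambda$ with $\mu(x)$.

By Lemma 3.1, the gradient of $\operatorname{tr}f(H_\eta)$ has norm at most $4\vartheta m/\gamma$. So (G3) gives

$$\big|\mathbb E_{\nu_x}\lambda-\mathbb E\,\lambda_{\min}(\bar H-S_\xi)\big|\le4s\vartheta/\gamma,\qquad\xi\sim N(0,\sigma^2\mathbf 1).$$

Apply Theorem 2.1 with $A_0=\bar H$ and $A_i=\sigma S_i$. Here $\varsigma\le\sqrt s$ and $v\le\sqrt s\,\vartheta$. Thus $\mathbb E_{\nu_x}\lambda$ is within $C\vartheta^{1/2}(\log m)^{3/4}$ of

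$$\sup_{M\succ0}\lambda_{\min}\Big(\bar H-M^{-1}-\sigma^2\sum_iS_iMS_i\Big). \tag{A.4}$$

For $M\succ0$, the operator $M'=(M^{-1}+\vartheta^{1/2})^{-1}$ satisfies $M'\preceq M$ and $M'\preceq\vartheta^{-1/2}$. Replacing $M$ by $M'$ lowers the objective by at most $\vartheta^{1/2}$. So imposing the constraint of (6.1) changes (A.4) by at most this amount.

Under this constraint, $\sigma^2\|S_{\mathrm{II}(M)}\|\le s\vartheta^{1/2}$ by Lemma 3.1. By (G), the value (A.4) is therefore within $(1+s)\vartheta^{1/2}$ of $\mu(x)$.

If the sectional curvatures are nonpositive, then $-\mathrm{Ric}[\,\cdot\,]$ preserves order. The same replacement then shows that omitting the constraint changes (6.1) by at most $\vartheta^{1/2}$. ∎

### A.4. Proofs for Section 7

To control all local minimizers we need a much smaller failure probability at each point. We obtain it by showing that a positive proportion of the principal curvatures is large.

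**Lemma A.3.** *For all $s,\epsilon>0$ there is $\alpha\in(0,\frac12)$ with the following property. Suppose that $\Lambda(x)\le1$ and $\theta(x)\le\alpha$. Let $X=S_\xi$ with $\xi\sim N(0,\sigma^2\mathbf 1)$, and put $k=\mathbb E\operatorname{tr}(X^2)/m$. Then the expected number of eigenvalues of $X$ that are at least $z=2\sqrt k-\epsilon$ is at least $\alpha m$.*

*Proof.* Here $C$ depends only on $s$ and $\epsilon$. Since $X$ and $-X$ have the same law, we may assume that $z>0$. Then $\epsilon^2/4<k\le s$. Suppose that the assertion fails for a given $\alpha$. The number $\beta$ of eigenvalues outside $(-z,z)$ then satisfies $\mathbb E\beta\le2\alpha m$.

Choose a smooth $1$-Lipschitz function $\pi$ that is the identity on $[-z,z]$ and satisfies $|\pi|\le z+\epsilon/4$. Put

$$y=z+\frac\epsilon2,\qquad h=\frac1{y-\pi},\qquad G=h(X),\qquad M=\mathbb EG,\qquad\mathcal T(Z)=\sigma^2\sum_iS_iZS_i .$$

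Then $1/(2y)\preceq G\preceq4/\epsilon$. Gaussian integration by parts gives

$$\mathbb E[XG]=\sigma^2\sum_iS_i\,\mathbb E\,\partial_iG. \tag{A.5}$$

On the left, $XG=yG-\mathbf 1+(X-\pi(X))G$. The last term has nuclear norm at most $C\sqrt\beta\,\|X\|_F$, whose expectation is at most $C\sqrt\alpha\,m$.

On the right, work in an eigenbasis $(u_j)$ of $X$. The $(j,l)$ entry of $\partial_iG$ is $(S_i)_{jl}$ times the divided difference of $h$ at the two eigenvalues. If both lie in $(-z,z)$, this equals $(GS_iG)_{jl}$. For the other pairs, of which there are at most $2\beta m$, the difference is at most $C|(S_i)_{jl}|$. Since $\sum_i(S_i)_{jl}^2=\|\mathrm{II}(u_j,u_l)\|^2\le1$, we have

$$\sigma^2\sum_i\|\partial_iG-GS_iG\|_F^2\le C\beta,\qquad\sigma^2\sum_i\|S_i\|_F^2\le sm .$$

Cauchy–Schwarz and (A.5) now give

$$\big\|yM-\mathbf 1-\mathbb E[\mathcal T(G)G]\big\|_*\le C\sqrt\alpha\,m. \tag{A.6}$$

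The divided difference formula also shows that $\xi\mapsto G$ is $C\theta\sqrt m$-Lipschitz in the Frobenius norm. By (G1), $\operatorname{Var}\langle G,Z\rangle\le C\theta^2\|Z\|_F^2$ for every $Z$. Summing over the images under $\mathcal T$ of an orthonormal basis of matrices gives

$$\mathbb E\|\mathcal T(G-M)\|_F^2\le C\theta^2\sigma^4\sum_{i,j}\operatorname{tr}(S_iS_j)^2\le C\theta^4m .$$

The last step uses that the Gram matrix of the $S_i$ has norm $\theta^2m$ and trace at most $m^2$. Consequently $\|\mathbb E[\mathcal T(G-M)G]\|_*\le C\theta^2m$.

Insert this in (A.6) and multiply on the right by $M^{-1}$. The symmetric operator $E=\mathcal T(M)+M^{-1}-y$ then satisfies $\|E\|_*\le C\sqrt\alpha\,m$, and

$$\mathcal T(M)=y-M^{-1}+E\preceq\frac{y^2}4M+|E| .$$

We have $y^2/(4k)\le(1-\epsilon/(4\sqrt s))^2$. Lemma A.2 therefore gives, for every even $j\ge2$,

$$1\le C\Big(1-\frac\epsilon{4\sqrt s}\Big)^{2j}+jC^j\sqrt\alpha .$$

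Choose first $j$ large and then $\alpha$ small, both depending only on $s$ and $\epsilon$. This is a contradiction. ∎

*Proof of Theorem 7.1.* We prove the assertion with $2\epsilon$ in place of $\epsilon$. Let $\alpha$ be as in Lemma A.3, and assume $\theta_0\le\min\{\alpha,\alpha\epsilon/(2D)\}$. Fix $x\in U$ and use the notation $k,z$ of that lemma. The trace of (G) gives

$$k=\frac{\sigma^2}m\big(\|\mathrm{II}(\mathbf 1)\|^2-\mathrm{scal}\big)\ge\frac{\sigma^2}m\,\mathrm{scal}_- .$$

A local minimizer at $x$ that violates the assertion thus has its residual in

$$\mathcal B_x=\{\eta:\ H_\eta\succeq0,\ S_\eta\preceq z-\epsilon\}.$$

Let $\psi$ equal $0$ up to $z-\epsilon$, equal $1$ from $z$ on, and be affine in between. The function $F(\xi)=\operatorname{tr}\psi(S_\xi)$ is $\theta_0m/\epsilon$-Lipschitz, and $\mathbb EF\ge\alpha m$ by Lemma A.3.

If $\bar\eta+\xi\in\mathcal B_x$, then $F(\bar\eta+\xi)=0$. As $\|\bar\eta\|\le D$, this implies $F(\xi)\le\alpha m/2$. By (G1),

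$$\Pr(\bar\eta+\xi\in\mathcal B_x)\le\exp\Big(-\frac{\alpha^2\epsilon^2m}{8s\theta_0^2}\Big).$$

On $\mathcal B_x$ we have $\det H_\eta\le e^{-\operatorname{tr}S_\eta}$. Since $\|\mathrm{II}(\mathbf 1)\|\le m$, the second moment of this upper bound at $\eta=\bar\eta+\xi$ is at most $e^{2m(D+s)}$. Finally, $\operatorname{vol}(U)\le(2\pi eD^2/m)^{m/2}$.

By (2.1) and Cauchy–Schwarz, the expected number of violating local minimizers in $U$ is at most

$$\Big(\frac{eD^2}s\Big)^{m/2}\exp\Big(m(D+s)-\frac{\alpha^2\epsilon^2m}{16s\theta_0^2}\Big).$$

This is at most $e^{-m}$ once $\theta_0$ is small enough in terms of $s$, $D$ and $\epsilon$. ∎
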